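# The optimal convergence factor of a block linear system and its conjugate gradient reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several saddle-point solvers, beginning with that of Bramble and Pasciak, are conjugate gradient (CG) methods in nonstandard inner products. Each rests on an identity found for one block structure. We construct such methods for arbitrary block structures and prove matching lower bounds. We consider classes of nonsingular systems defined by linear inequalities that bound the symmetric blocks and the Gram matrices $BB^T$ of the coupling blocks. This allows inf-sup conditions and indefinite leading blocks. The blocks are accessed through matrix-vector products, and arithmetic is exact. We show that the optimal worst-case convergence factor $\rho_*$ per round of simultaneous products, among all deterministic algorithms, is the feasibility threshold of a semidefinite program whose size is independent of the dimensions. For every $\rho\in(\rho_*,1)$, the program yields an enlarged system on which CG, in a positive semidefinite inner product built from the blocks, converges with factor $\rho$. This determines the asymptotic number of products per digit of accuracy, up to a factor depending only on the numbers of blocks, block unknowns, and inequalities. Up to such a factor, a second method matches the lower bounds for all independently bounded groups of blocks at once.

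**Key words.** saddle-point problems, conjugate gradients, nonstandard inner products, matrix-vector complexity, semidefinite programming

**AMS subject classifications.** 65F10, 65F08, 65Y20, 90C22

## 1. Introduction

Constrained optimization and mixed discretizations of PDEs lead to systems of the form

$$Kz\equiv\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=d, \tag{1}$$

and to larger block systems of the same kind; see [3]. Although $K$ is indefinite, Bramble and Pasciak [4] found a preconditioner that makes it self-adjoint and positive definite in a computable inner product, so that CG applies. Further constructions appear in [9, 16, 24, 25]. Dollar, Gould, Stoll, and Wathen [8] showed that all of these amount to preconditioned CG for

$$(\sigma K+KWK)z=(\sigma I+KW)d \tag{2}$$

with a suitable scalar $\sigma$ and symmetric matrix $W$. Parametrized families of such methods are studied in [15, 18] and, most recently, by Greif, Liesen, and Ramme [11].

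The framework (2) describes the known methods but leaves three questions open. Does a CG reformulation exist for a given block system? How can it be found? Could a method of some other kind converge faster?

We answer these questions for every class of nonsingular block systems described by bounds of the form (3) below. We attach a number $\rho_*<1$ to the class and prove that no deterministic algorithm has a smaller worst-case convergence factor per round of products. Every larger factor is achieved by CG on a matrix of the form (2), provided that $K$ is replaced there by a larger semidefinite matrix assembled from the bounds. Both $\rho_*$ and the reformulation come from a semidefinite program. We also show that, apart from a structural constant, there is no trade-off between the costs of independently bounded blocks.

For a single matrix, the optimality of Krylov methods is classical [17]; see [7] for randomized algorithms. For convex-concave problems with two block unknowns, lower bounds and algorithms that match them in order of magnitude are given in [14, 22, 26], and [14, 22] count the blocks separately. Those results allow nonlinear terms, but they are derived for one block structure. Scherer and Ebenbauer [23] design gradient methods by semidefinite programming within a class of stationary algorithms. We know of no earlier result that determines the optimal factor, or produces a CG method approaching it, for a general block structure.

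Several ideas are borrowed. The lower bound combines the resisting oracle of [17] with exponential weights as in [6]. The curves of section 2 are matrix analogues of the extremal ellipses of [5]. The duality argument is modeled on [12], and the passage to an orthogonal matrix is the lurking isometry argument of interpolation theory [1]. That shifted unitary systems admit short recurrences is known from [13]. The overall scheme has a parallel in quantum query complexity, where a semidefinite program gives both a lower bound and an optimal algorithm [19], also with separate counts for several oracles [2].

We write $\operatorname{sym}M=\frac12(M+M^T)$, and $\|v\|_H=(v^THv)^{1/2}$ for $H\succeq0$. Unmarked norms are Euclidean.

## 2. Reformulation

A class of systems is described by a block structure and by bounds on the blocks. There are real Euclidean spaces $\mathcal X_1,\dots,\mathcal X_\ell$ of unspecified finite dimensions, and finitely many blocks of two kinds. A *symmetric block* $A_i$ acts on one of the spaces. A *coupling block* $B_j$ maps some $\mathcal X_p$ to some $\mathcal X_q$ with $p<q$; we say that it leaves $\mathcal X_p$ and enters $\mathcal X_q$.

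A block vector is a finite list of components, each in a prescribed space. A *pencil* is a block matrix whose entries are fixed real linear combinations of those identities, blocks, and transposed blocks that map between the appropriate spaces. It is *constant* if it involves only identities, in which case applying it just forms linear combinations of components. The system matrix $K$ is a pencil whose rows and columns are indexed by the same list of spaces. It need not be symmetric, and a block may occur in it several times.

The bounds are finitely many *hypotheses* of the form

$$c_0I+\sum_i c_iA_i+\sum_j c_j'B_jB_j^T\succeq0 . \tag{3}$$

Each is posed on one space $\mathcal X_q$, has real scalar coefficients, and involves only blocks that act on or enter $\mathcal X_q$. An *instance* is a choice of dimensions and blocks satisfying the hypotheses. We assume the following throughout.

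- **(A1)** For each $q$, replacing $A_i$ by a scalar $a_i$ and $B_jB_j^T$ by a scalar $s_j\ge0$ in the hypotheses on $\mathcal X_q$ gives a nonempty bounded polyhedron $\Delta_q$.
- **(A2)** $K$ is nonsingular for every instance.

A symmetric positive definite preconditioner $LL^T$ on any of the spaces is absorbed by a congruence. No factorization is needed: if a vector $u$ is stored as the pair $(L^{-T}u,Lu)$, then a product with a transformed block costs one product with the original block and one preconditioner solve.

Many standard problems fit this description.

- Stokes-type problems (1), with or without stabilization, are described by
$$I\preceq A\preceq\kappa I,\qquad C\succeq0,\qquad \beta I\preceq C+BB^T\preceq I, \tag{4}$$
where $\kappa>1$ and $0<\beta<1$.
- Regularized optimization problems with indefinite $A$, as in [9], are described by
$$B^TB\preceq I,\qquad \alpha I\preceq A+B^TB\preceq I,\qquad \delta I\preceq C\preceq I, \tag{5}$$
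where $0<\alpha,\delta<1$. The spaces are ordered so that $B^T$ is the coupling block.
- Suppose that $A$ is indefinite and $0\preceq C\preceq I$ is singular, a case in which the CG method of [8] is not guaranteed to work. Take $A_+=A+B^TB$ as a block, and assume positive lower and upper bounds for $A_+$ and $C+BB^T$. With $u=Bx$, the rows of the system are $A_+x+B^T(y-u)$, $Bx-u$, and $u-Cy$. A null vector satisfies $x^TA_+x+y^TC(I-C)y=0$. Thus $x=0$, then $Cy=0$ and $B^Ty=0$, and (A2) holds.
- Block tridiagonal systems with diagonal blocks $A_1,-A_2,A_3,\dots$ are covered when $A_p\succeq0$ and there are positive lower and upper bounds for $A_1$ and each $A_p+B_pB_p^T$.

An *algorithm* knows the class, the dimensions, and $d$. It learns about the blocks by multiplying them, or their transposes, by vectors of its choice. A *round* is a set of products whose vectors are all chosen before any of the results is seen. The algorithm is deterministic, and it may perform any other computation at no cost.

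For a real matrix Laurent polynomial $X$, put $X^\sharp(\zeta)=X(1/\zeta)^T$. This equals $X(\zeta)^*$ when $|\zeta|=1$. A *curve* assigns to each block a real matrix Laurent polynomial
$$X(\zeta)=X_{-1}\zeta^{-1}+X_0+X_1\zeta ,$$
in such a way that $A_i^\sharp=A_i$ and the hypotheses hold on $|\zeta|=1$ with $B_j^\sharp$ in place of $B_j^T$. The dimensions are arbitrary.

Partition the blocks into $g\ge1$ *groups* so that each hypothesis involves only one group. For a curve and $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_g)$, let $K[\boldsymbol\zeta]$ be obtained from $K$ by replacing each block $X$ of group $\gamma$ by $X(\zeta_\gamma)$ and its transpose by $X^\sharp(\zeta_\gamma)$. Call $\boldsymbol\rho\in(0,1]^g$ *singular* if $K[\boldsymbol\rho]$ is singular for some curve. With $\sup\emptyset=0$, define

$$\rho_*=\sup\{\rho:(\rho,\dots,\rho)\text{ is singular}\},\qquad
\rho_\gamma^*=\sup\{\rho:(1,\dots,1,\rho,1,\dots,1)\text{ is singular}\},$$

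where $\rho$ stands in position $\gamma$ in the second set. The number $\rho_*$ does not depend on the partition.

Finally, let $n_z$, $n_B$, and $n_H$ be the numbers of components of $z$, of coupling blocks, and of hypotheses, and put
$$n_*=n_z(n_B+1)(3n_H+6n_B+1).$$

**THEOREM 2.1.** *Assume (A1) and (A2). Then $\rho_*<1$, and the following hold.*

*(a) Let $\rho_*>0$. For all $k$ and $b$, and every algorithm that uses $k$ rounds of at most $b$ products each, there are an instance and a vector $d\neq0$ for which the output $z_k$ satisfies*
$$\|d-Kz_k\|\ge\sqrt{1-\rho_*^2}\;\rho_*^{\,k+1}\|d\|. \tag{6}$$

*(b) For every $\rho\in(\rho_*,1)$ there are constant pencils $\Lambda=\Lambda^T\succ0$, $W=W^T$, and $F$, and a block diagonal matrix $H\succeq0$ commuting with $\Lambda$, with the following properties.*

- *Each diagonal block of $H$ is the left side of a hypothesis, a matrix $\left[\begin{smallmatrix}B_jB_j^T&B_j\\ B_j^T&I\end{smallmatrix}\right]$, or a positive definite constant pencil.*
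- *For every instance, $z=K^{-1}d$ is part of the unique solution $w$ of*
$$Tw\equiv(\Lambda+WH)w=Fd, \tag{7}$$
*and*
$$(1-\rho)^2H\preceq HT=\Lambda H+HWH\preceq(1+\rho)^2H. \tag{8}$$
- *CG for (7) in the semidefinite inner product defined by $H$ takes one round per step and gives $\|z-z_k\|\le c\rho^k\|d\|$, with $c$ independent of the instance.*
- *The vector $w$ has at most $n_*$ components. In each round, each block and each transposed block is applied to at most $2n_*$ vectors.*

*(c) For $\rho\in(0,1)$ and $g=1$, the semidefinite program (11)–(13) is feasible if and only if $\rho>\rho_*$. Any solution yields the data in (b).*

The matrix in (8) equals $\mathcal K+\mathcal K(\Lambda^{-1}W\Lambda^{-1})\mathcal K$ with $\mathcal K=\Lambda H$, which is the form (2). The appearance of the hypotheses in $H$ generalizes the block $A-A_0$ in the Bramble–Pasciak inner product.

An algorithm that forms $k$ products uses at most $k$ rounds. Theorem 2.1 therefore also determines the asymptotic number of products per digit, up to a factor that is independent of the coefficients in $K$ and (3). The next result treats blocks with different costs.

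**THEOREM 2.2.** *Assume (A1) and (A2). Then $\rho_\gamma^*<1$ for every $\gamma$, and the following hold.*

*(a) If $\rho_\gamma^*>0$, then Theorem 2.1(a) holds with $\rho_\gamma^*$ in place of $\rho_*$ when only products with group $\gamma$ are counted, even if all other blocks are given explicitly.*

*(b) For any numbers $\theta_\gamma\in(\rho_\gamma^*,1)$ there are an algorithm and a constant $c$ such that, for every instance and every $\varepsilon\in(0,e^{-1}]$, the output satisfies $\|z-\tilde z\|\le c\varepsilon\|d\|$. For all $\gamma$ simultaneously, each block of group $\gamma$, and its transpose, is applied to at most*
$$2n_*g\,\frac{\log(1/\varepsilon)}{\log(1/\theta_\gamma)}$$
*vectors.*

## 3. Equivalence of nonsingularity and a semidefinite program

A lower bound on $B_jB_j^T$ is not a convex condition on $B_j$. We move this nonconvexity into the equations. Introduce a symmetric symbol $S_j$, in the group of $B_j$, which stands for $B_jB_j^T$. The *lifted hypotheses* $L_l\succeq0$ are the inequalities (3), written in terms of $S_j$, together with

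$$\begin{bmatrix}S_j&B_j\\ B_j^T&I\end{bmatrix}\succeq0 . \tag{9}$$

For each $B_j$, and each component $y$ of $z$ in the space that $B_j$ enters, add an unknown $u$ and the two equations

$$u-B_j^Ty=0,\qquad S_jy-B_ju=0. \tag{10}$$

This gives a rectangular system $\widehat K\hat z=\hat d$ with $\hat d=(d,0)$. For an instance we set $S_j=B_jB_j^T$, and the system is then equivalent to $Kz=d$. Let $m_p$ be the number of components of $\hat z$ in $\mathcal X_p$. Then $m=\sum_pm_p\le n_z(n_B+1)$.

From now on, pencils may contain the $S_j$. The *symbols* are the identities $I_p$, of degree 0, the $A_i$, $B_j$, and $B_j^T$, of degree 1, and the $S_j$, of degree 2. We write $P_Y$ for the matrix of coefficients of the symbol $Y$ in a pencil $P$, and $P_I$ for its constant part. Given $\boldsymbol\rho$, we write $\rho_Y$ for the entry belonging to the group of $Y$.

A *formal curve* $\Gamma$ assigns to each symbol $Y:\mathcal X_p\to\mathcal X_q$ a real $m_q\times m_p$ Laurent polynomial $\Gamma_Y$ with powers $\zeta^\nu$, $|\nu|\le\deg Y$, such that $\Gamma_{Y^T}=\Gamma_Y^\sharp$. Put $\Gamma_I=\operatorname{diag}(\Gamma_{I_p})$, and let $L_l(\Gamma)$ be $L_l$ with each $Y$ replaced by $\Gamma_Y$. Define

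$$\mathcal C=\{\Gamma:\ \Gamma_I\succeq0,\ L_l(\Gamma)\succeq0\text{ on }|\zeta|=1\text{ for all }l\},\qquad
\mathcal B=\{\Gamma\in\mathcal C:\operatorname{tr}\Gamma_I=1\}.$$

For a square pencil $P$ acting on $\hat z$, put
$$\langle P,\Gamma\rangle=\sum_Y\operatorname{tr}\big(P_Y^T\,\Gamma_Y(\rho_Y)\big),$$
where the terms of degree 0 do not depend on $\boldsymbol\rho$. The letter $D$ denotes a constant pencil for which $D\widehat K$ is such a square pencil. The following lemma is proved in Appendix A.

**LEMMA 3.1.** *The set $\mathcal B$ is compact, and $\mathcal C$ consists of its nonnegative multiples. A point $\boldsymbol\rho\in(0,1]^g$ is singular if and only if some $\Gamma\in\mathcal B$ satisfies $\langle D\widehat K,\Gamma\rangle=0$ for all $D$.*

Consequently the singular points form a closed subset of $(0,1]^g$. The value of a curve at $\zeta=1$ is an instance, so $(1,\dots,1)$ is not singular by (A2). Hence $\rho_*<1$ and $\rho_\gamma^*<1$, and these suprema are attained whenever they are positive.

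To state the semidefinite program, we define a pencil $Z\circ L_l$ acting on $\hat z$. If $L_l$ comes from a hypothesis on $\mathcal X_q$, then $Z$ has order $m_q$ and $Z\circ L_l=Z\otimes L_l$. If $L_l$ is (9), with $B_j:\mathcal X_p\to\mathcal X_q$, then $Z$ has order $m_q+m_p$ and
$$Z\circ L_l=\begin{bmatrix}Z_{11}\otimes S_j&Z_{12}\otimes B_j\\ Z_{21}\otimes B_j^T&Z_{22}\otimes I\end{bmatrix}.$$
In both cases the remaining entries are zero.

The unknowns of the program are $D$ and real matrices $Z_{l,\nu}=Z_{l,-\nu}^T$ for $|\nu|\le2$. With $M=D\widehat K$ and $\Pi_\nu=\sum_lZ_{l,\nu}\circ L_l$, the constraints are

$$\begin{bmatrix}Z_{l,0}&Z_{l,1}&Z_{l,2}\\ Z_{l,-1}&Z_{l,0}&Z_{l,1}\\ Z_{l,-2}&Z_{l,-1}&Z_{l,0}\end{bmatrix}\succeq0\quad\text{for all }l, \tag{11}$$

$$(\Pi_\nu)_Y=\tfrac12\big(\rho_Y^{\nu}M+\rho_Y^{-\nu}M^T\big)_Y\quad\text{for }\deg Y\ge1,\ |\nu|\le\deg Y, \tag{12}$$

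$$(\operatorname{sym}M-\Pi_0)_I\succeq I. \tag{13}$$

**THEOREM 3.2.** *The program (11)–(13) is feasible if and only if $\boldsymbol\rho$ is not singular.*

*Proof.* We begin with two observations. First, factor the matrix in (11) as $[E_0\ E_1\ E_2]^T[E_0\ E_1\ E_2]$ with a square factor. The matrices $[E_0\ E_1]$ and $[E_1\ E_2]$ have the same Gram matrix, so an orthogonal matrix maps the former to the latter. Thus

$$Z_{l,\nu}=E^T\Omega^{-\nu}E,\qquad|\nu|\le2, \tag{14}$$

where $E=E_0$ and $\Omega$ is orthogonal of order at most $3m$.

Second, let $L_l(\Gamma)_\nu$ be the coefficient of $\zeta^\nu$ in $L_l(\Gamma)$. The only relations among the coefficients of a formal curve are $\Gamma_{Y^T}=\Gamma_Y^\sharp$, and we have $\Pi_{-\nu}=\Pi_\nu^T$. Comparing coefficients therefore shows that (12) holds if and only if, for some symmetric constant $J$,

$$\langle M,\Gamma\rangle=\operatorname{tr}(J\Gamma_I)+\sum_{l,\nu}\operatorname{tr}\big(Z_{l,\nu}^TL_l(\Gamma)_\nu\big)\quad\text{for all formal curves }\Gamma. \tag{15}$$

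In that case $J$ is the left side of (13).

Suppose that the program is feasible. Diagonalizing $\Omega$ in (14) writes $Z_{l,\nu}$ as a sum of terms $\omega^\nu\bar vv^T$ with $|\omega|=1$. The last sum in (15) is then a sum of terms $v^*L_l(\Gamma)(\omega)v$. Hence $\langle M,\Gamma\rangle\ge1$ on $\mathcal B$, and $\boldsymbol\rho$ is not singular by Lemma 3.1.

Conversely, suppose that $\boldsymbol\rho$ is not singular. The linear functionals $D\mapsto\langle D\widehat K,\Gamma\rangle$ with $\Gamma\in\mathcal B$ form a compact convex set that does not contain zero. By separation and scaling, there is a $D$ such that $\langle M,\Gamma\rangle\ge2$ on $\mathcal B$. The functional $\langle M,\Gamma\rangle-\operatorname{tr}\Gamma_I$ is positive on the compact set $\mathcal B$, so it lies in the interior of the dual cone of $\mathcal C$.

By the bipolar theorem, this dual cone is the closure of the convex cone generated by the functionals
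$$\Gamma\mapsto v^T\Gamma_{I_p}v\quad(v\text{ real}),\qquad \Gamma\mapsto v^*L_l(\Gamma)(\omega)v\quad(v\text{ complex},\ |\omega|=1).$$
A convex set in a finite-dimensional space contains the interior of its closure. Our functional is therefore a finite sum of these generators. Let $Z_{l,\nu}$ be the sum of $\operatorname{Re}(\omega^\nu\bar vv^T)$ over the terms that involve $L_l$. Then (11) holds, because its matrix is the real part of a Hermitian positive semidefinite matrix. Moreover (15) holds with $J\succeq I$, which gives (12) and (13). ∎

A solution of the program can be read as a representation of the system.

**COROLLARY 3.3.** *Suppose that $\boldsymbol\rho\in(0,1)^g$ is not singular. Then, as an identity between pencils,*

$$D\widehat K=R+\sum_{\gamma=1}^gV_\gamma^TH_\gamma(I+\rho_\gamma\Omega_\gamma)(I-\rho_\gamma\Omega_\gamma)^{-1}V_\gamma, \tag{16}$$

*where*

- *$D$, $R$, $V_\gamma$, and $\Omega_\gamma$ are constant, and $\operatorname{sym}R\succeq I$;*
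- *$H_\gamma$ is a direct sum of copies of the $L_l$ of group $\gamma$, and together the $H_\gamma$ act on at most $m(3n_H+6n_B)$ components;*
- *$\Omega_\gamma$ is orthogonal and commutes with $H_\gamma$;*
- *for every symbol $Y$,*
$$(V_\gamma^T\Omega_\gamma^\nu H_\gamma V_\gamma)_Y=0\quad\text{whenever }|\nu|<\deg Y. \tag{17}$$

*In particular, $G_\gamma=V_\gamma^TH_\gamma V_\gamma$ is constant and positive semidefinite.*

*Proof.* For each $l$, take $E$ and $\Omega$ from (14), and take one copy of $L_l$ for each row of $E$. Let $\Omega$ act on the index of the copies. Regard $E$ as a constant pencil acting on $\hat z$. In the case (9), its first $m_q$ columns produce the $\mathcal X_q$-components of the copies, and its other columns produce the $\mathcal X_p$-components. Collecting these objects within each group gives $H_\gamma$, $\Omega_\gamma$, and $E_\gamma$ of the stated size, with
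$$\Pi_\nu=\sum_\gamma E_\gamma^T\Omega_\gamma^{-\nu}H_\gamma E_\gamma .$$

Fix a group and drop its index. Its symbols $Y$ occur in no other $H_\gamma$, so (12) gives

$$(E^T\Omega^\nu HE)_Y=\tfrac12(\rho^{-\nu}M+\rho^\nu M^T)_Y,\qquad|\nu|\le\deg Y. \tag{18}$$

Put $V=(1-\rho^2)^{-1/2}(I-\rho\Omega)E$. Then
$$(1-\rho^2)V^T\Omega^\nu HV=E^T\Omega^\nu\big((1+\rho^2)I-\rho\Omega-\rho\Omega^{-1}\big)HE .$$
The function $1+\rho^2-\rho\zeta-\rho/\zeta$ vanishes at $\zeta=\rho^{\pm1}$, so (18) implies (17). Similarly,

$$V^TH(I+\rho\Omega)(I-\rho\Omega)^{-1}V=E^THE+\frac{\rho}{1-\rho^2}E^T(\Omega-\Omega^{-1})HE. \tag{19}$$

By (18), the coefficient of $Y$ in (19) is $\frac12(M+M^T)_Y+\frac12(M-M^T)_Y=M_Y$. The remainder $R$ in (16) is therefore constant. The last term of (19) is skew-symmetric, so $\operatorname{sym}R\succeq I$ by (13).

Finally, $G_\gamma$ is constant by (17) with $\nu=0$. To see that it is semidefinite, evaluate it with one-dimensional spaces, $B_j=0$, and $(A_i,S_j)$ given by points of the $\Delta_q$. ∎

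## 4. Using the reformulation

We first turn (16) into a CG method. We then prove the lower bounds, and finally treat the groups separately.

### 4.1. The conjugate gradient method

Take $g=1$, let $\rho\in(0,1)$ be a point that is not singular, and fix an instance. We enlarge the data of Corollary 3.3 by $m$ components, on which
$$H=\frac{\operatorname{sym}R}{1-\rho^2},\qquad\Omega=I,\qquad V=(1-\rho)I .$$
These components contribute $\operatorname{sym}R$ to the sum in (16). For the enlarged data, (16) thus holds with a skew-symmetric $R$, and (17) is unchanged. There are at most $n_*$ components, and
$$G=V^THV\succeq\frac{1-\rho}{1+\rho}I .$$
The constant pencil $N=R+G$ satisfies $N+N^T=2G$ and is nonsingular.

Put $w=(I-\rho\Omega)^{-1}V\hat z$. Its last $m$ components equal $\hat z$. By (16),
$$N\hat z+2\rho V^TH\Omega w=D\hat d,\qquad w=\rho\Omega w+V\hat z .$$
Eliminating $\hat z$ gives

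$$(I-\rho U)w=VN^{-1}D\hat d,\qquad U=\Sigma\Omega,\qquad\Sigma=I-2VN^{-1}V^TH. \tag{20}$$

Since
$$(I-2VN^{-T}V^TH)\,\Sigma=I-2VN^{-T}(N+N^T-2G)N^{-1}V^TH=I,$$
we have $H\Sigma^{-1}=\Sigma^TH$, and hence $HU^{-1}=U^TH$. Thus $U$ preserves $\|\cdot\|_H$.

Multiply (20) by $I-\rho U^{-1}$. The result is (7), with $T=(1+\rho^2)I-\rho(U+U^{-1})$ and

$$\begin{aligned}
\Lambda&=(1+\rho^2)I-\rho(\Omega+\Omega^T),\\
W&=2\rho\,(VN^{-1}V^T\Omega+\Omega^TVN^{-T}V^T),\\
Fd&=(VN^{-1}+\rho\,\Omega^TVN^{-T})D\hat d .
\end{aligned}$$

For the last formula we used $\Sigma^{-1}VN^{-1}=-VN^{-T}$. Moreover,
$$HT=(I-\rho U)^TH(I-\rho U),$$
and the triangle inequality gives (8). If $Tv=0$, then $Hv=0$ by (8), so $\Lambda v=0$ and $v=0$. Hence $T$ is nonsingular.

On the quotient by $\ker H$, the matrix $T$ induces a self-adjoint operator with spectrum in $[(1-\rho)^2,(1+\rho)^2]$. The standard CG estimate [21], with $w_0=0$, gives
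$$(1-\rho)\|w-w_k\|_H\le\|w-w_k\|_{HT}\le2\rho^k\|w\|_{HT}.$$
Put $v=N^{-1}D\hat d$. Then $\|w\|_{HT}=\|v\|_G$ by (20), and $\|v\|_G^2=v^TD\hat d$. The lower bound for $G$ yields
$$\|v\|_G\le\Big(\frac{1+\rho}{1-\rho}\Big)^{1/2}\|D\hat d\|.$$
On the last $m$ components we have $H\succeq(1-\rho^2)^{-1}I$. Therefore

$$\|z-z_k\|\le2\,\frac{1+\rho}{1-\rho}\,\|D\|\,\rho^k\|d\|. \tag{21}$$

It remains to show that a step takes one round, although $H$ contains the products $B_jB_j^T$. Write
$$H=H'+\sum_jH_{S_j}\otimes B_jB_j^T,\qquad Q=[V\ \ \Omega^TV],\qquad W=QW'Q^T,$$
where $H'$ has degree at most one and $W'=2\rho\left[\begin{smallmatrix}0&N^{-1}\\ N^{-T}&0\end{smallmatrix}\right]$. Define
$$\xi_j(r)=\big((Q^TH)_{S_j}\otimes B_j^T\big)r .$$
By (17), $(Q^THQ)_{S_j}=0$. Hence $\xi_j$ vanishes on the range of $Q$, and so

$$\xi_j(Fd)=0,\qquad\xi_j(Tr)=\xi_j(\Lambda r). \tag{22}$$

Suppose that $r$ and the $\xi_j(r)$ are known. In one round, apply all blocks and their transposes to the components of $r$, and apply $B_j$ to the components of $\xi_j(r)$. We can then form
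$$Q^THr=Q^TH'r+\sum_j(I\otimes B_j)\xi_j(r),$$
and from it $Tr$. The quadratic forms $r^THr$ and $r^T\Lambda Hr$ involve $B_jB_j^T$ only through inner products of the vectors obtained by applying $B_j^T$ to components of $r$. They are thus available, and so is
$$r^THTr=r^T\Lambda Hr+(Q^THr)^TW'(Q^THr).$$
By (22), the same round also provides $\xi_j(Tr)$. This is all that the three-term form of CG [21] requires.

**ALGORITHM 4.1.** *CG for the reformulation (7).*

> Set $w_0=0$, $r_0=Fd$, and $\xi_j(r_0)=0$.
>
> **for** $k=0,1,\dots$ **do**
>
> 1. In one round, form $Tr_k$, $\xi_j(Tr_k)$, $\mu_k=r_k^THr_k$, and $r_k^THTr_k$. Stop if $\mu_k=0$.
> 2. Set $\alpha_k=\mu_k/(r_k^THTr_k)$.
> 3. Set $\beta_0=1$, or $\beta_k=\big(1-\alpha_k\mu_k/(\alpha_{k-1}\mu_{k-1}\beta_{k-1})\big)^{-1}$ if $k\ge1$.
> 4. Set $w_{k+1}=\beta_k(w_k+\alpha_kr_k)+(1-\beta_k)w_{k-1}$.
> 5. Set $r_{k+1}=\beta_k(r_k-\alpha_kTr_k)+(1-\beta_k)r_{k-1}$, and form $\xi_j(r_{k+1})$ by the same linear combination.
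>
> **end for**

If $\mu_k=0$, then $\|w-w_k\|_H=0$ and $z_k=z$. Each $\xi_j(r)$ has at most $2m\le n_*$ components, which gives the stated count of products. This proves Theorem 2.1(b).

### 4.2. The lower bound

**THEOREM 4.2.** *Suppose that $K[\rho,\dots,\rho]$ is singular for some curve, where $0<\rho<1$. Then Theorem 2.1(a) holds with $\rho$ in place of $\rho_*$. Blocks that are constant along the curve may be given to the algorithm explicitly.*

*Proof.* For an orthogonal matrix $O$ of order $n_0$, replace each block by
$$X_{-1}\otimes O^T+X_0\otimes I+X_1\otimes O .$$
Diagonalizing $O$ shows that this is an instance. If $K[\zeta,\dots,\zeta]=K_{-1}\zeta^{-1}+K_0+K_1\zeta$, its system matrix is
$$K=K_{-1}\otimes O^T+K_0\otimes I+K_1\otimes O.$$
Blocks that are constant along the curve do not depend on $O$. A vector in one of the enlarged spaces consists of a fixed number of *slices* in $\mathbb R^{n_0}$. A product with it is determined by the action of $O$ and $O^T$ on these slices.

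We let $O$ permute orthonormal vectors $f_{-k-1},\dots,f_{k+1}$ cyclically, with $Of_i=f_{i+1}$ for $i\le k$, and fix their orthogonal complement. These vectors are chosen as the algorithm runs. Take $n_0$ sufficiently large in terms of $k$, $b$, and the curve. Fix $f_0$ and a unit vector $u$ with $u^TK[\rho,\dots,\rho]=0$, and set $d=u\otimes f_0$.

Once the vectors of round $j$ have been submitted, choose $f_j$ and $f_{-j}$ orthogonal to all earlier $f_i$ and to all slices submitted so far. Every such slice is a combination of the $f_i$ with $|i|<j$ and of a vector orthogonal to all present and future $f_i$. Its images under $O$ and $O^T$ are therefore already determined, and the round can be answered consistently. At the end, choose $f_{\pm(k+1)}$ in the same way, and also orthogonal to the slices of $z_k$.

Put $\psi=\sum_{|i|\le k+1}\rho^if_i$. For $|i|\le k$ and any $v$,
$$(u\otimes\psi)^TK(v\otimes f_i)=\rho^iu^TK[\rho,\dots,\rho]v=0 .$$
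The same expression vanishes if $f_i$ is replaced by a vector orthogonal to all the $f_i$. Thus $(u\otimes\psi)^T(d-Kz_k)=1$. Since $\|d\|=1$ and $\|\psi\|^2\le\rho^{-2k-2}/(1-\rho^2)$, the Cauchy–Schwarz inequality completes the proof. ∎

Taking $\rho=\rho_*$ gives Theorem 2.1(a). For Theorem 2.2(a), take a curve that attains $\rho_\gamma^*$ and freeze the other groups at their values at $\zeta=1$.

We can now prove Theorem 2.1(c). By Theorem 3.2, the program is feasible for $\rho>\rho_*$ and infeasible for $\rho=\rho_*>0$. If it were feasible for some $\rho<\rho_*$, section 4.1 would give an algorithm satisfying (21). By (A1), $\|K\|$ is bounded over all instances, so this would contradict (6) for large $k$.

### 4.3. Counting the groups separately

Put $t_\gamma^*=\log(1/\rho_\gamma^*)$ and $t_*=\log(1/\rho_*)$. These numbers lie in $(0,\infty]$.

**LEMMA 4.3.** *If $t_\gamma\ge0$ and $\sum_\gamma t_\gamma/t_\gamma^*<1$, then $(e^{-t_1},\dots,e^{-t_g})$ is not singular. Moreover,*

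$$\max_\gamma\frac1{t_\gamma^*}\le\frac1{t_*}\le\sum_\gamma\frac1{t_\gamma^*}. \tag{23}$$

*Proof.* Fix a curve and let $\chi(\boldsymbol\zeta)=\det K[\boldsymbol\zeta]$. The amoeba of a nonzero Laurent polynomial is the image of its zero set in $(\mathbb C\setminus\{0\})^g$ under $\boldsymbol\zeta\mapsto(\log|\zeta_\gamma|)_\gamma$. Every connected component of the complement of an amoeba is convex [10, Chapter 6].

Given $\boldsymbol\zeta$, let $O_\gamma$ be the plane rotation through $\arg\zeta_\gamma$. Replace each block $\sum_\nu X_\nu\zeta^\nu$ of group $\gamma$ by $\sum_\nu(X_\nu\otimes O_\gamma^\nu)\zeta^\nu$. The rotations are simultaneously unitarily diagonalizable. The result is therefore a curve, and its determinant at $(|\zeta_1|,\dots,|\zeta_g|)$ is $|\chi(\boldsymbol\zeta)|^2$.

It follows that $\chi(\boldsymbol\zeta)\ne0$ if $\rho_\gamma^*<|\zeta_\gamma|\le1$ for one $\gamma$ and all other entries have modulus one. The complement of the amoeba thus contains the segment $(-t_\gamma^*,0]$ of each coordinate axis. These segments lie in one component, which then contains their convex hull. This proves the first statement and the right inequality in (23). The left inequality follows by freezing all groups but one. ∎

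*Proof of Theorem 2.2(b).* Put $t_\gamma=g^{-1}\log(1/\theta_\gamma)$ and $\rho_\gamma=e^{-t_\gamma}$. By Lemma 4.3, Corollary 3.3 applies. Let $N=R+\sum_\gamma G_\gamma$, which is nonsingular, and put
$$y_\gamma=\rho_\gamma\Omega_\gamma(I-\rho_\gamma\Omega_\gamma)^{-1}V_\gamma\hat z.$$
By (16),

$$N\hat z=D\hat d-2\sum_\gamma V_\gamma^TH_\gamma y_\gamma,\qquad y_\gamma=\rho_\gamma\Omega_\gamma(y_\gamma+V_\gamma\hat z). \tag{24}$$

We iterate these equations with a separate clock for each group. Let $\tau\ge0$ be a time variable, and let $d\mu=e^{2\tau}d\tau$. The approximation $y_\gamma(\tau)$ is constant on each interval $\mathcal I_{\gamma,k}=[kt_\gamma,(k+1)t_\gamma)$ and is zero on $\mathcal I_{\gamma,0}$. At each time, $\hat z(\tau)$ is defined from the $y_\gamma(\tau)$ by the first equation in (24). The value of $y_\gamma(\tau)$ on $\mathcal I_{\gamma,k+1}$ is the $\mu$-mean over $\mathcal I_{\gamma,k}$ of
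$$\rho_\gamma\Omega_\gamma\big(y_\gamma(\tau)+V_\gamma\hat z(\tau)\big).$$

All these functions are piecewise constant, so the means are finite weighted sums. Each change of $y_\gamma(\tau)$ requires one application of $H_\gamma$, in which each block or transposed block of the group is applied to at most $2n_*$ vectors. Up to time $\tau_1=\log(1/\varepsilon)$ there are at most $\tau_1/t_\gamma$ changes. This gives the stated count.

Let $\eta_\gamma(\tau)=y_\gamma(\tau)-y_\gamma$ and $\phi(\tau)=\hat z(\tau)-\hat z$. Then $N\phi=-2\sum_\gamma V_\gamma^TH_\gamma\eta_\gamma$, and hence

$$\sum_\gamma\|\eta_\gamma+V_\gamma\phi\|_{H_\gamma}^2=\sum_\gamma\|\eta_\gamma\|_{H_\gamma}^2-\phi^TR\phi\le\sum_\gamma\|\eta_\gamma\|_{H_\gamma}^2-\|\phi\|^2. \tag{25}$$

We have $\rho_\gamma^2\,\mu(\mathcal I_{\gamma,k+1})=\mu(\mathcal I_{\gamma,k})$, and $\Omega_\gamma$ preserves $\|\cdot\|_{H_\gamma}$. Jensen's inequality therefore gives
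$$\int_{\mathcal I_{\gamma,k+1}}\|\eta_\gamma\|_{H_\gamma}^2\,d\mu\le\int_{\mathcal I_{\gamma,k}}\|\eta_\gamma+V_\gamma\phi\|_{H_\gamma}^2\,d\mu .$$
Sum this over the intervals $\mathcal I_{\gamma,k}\subset[0,\tau_1]$, and combine it with the integral of (25). We obtain

$$\int_0^{\tau_1}\|\phi\|^2\,d\mu\le\sum_\gamma\mu(\mathcal I_{\gamma,0})\|y_\gamma\|_{H_\gamma}^2 . \tag{26}$$

By (16) and (19), $\operatorname{sym}(D\widehat K)\succeq I$, so $\|\hat z\|\le\|D\|\|d\|$. Also $\|y_\gamma\|_{H_\gamma}\le\rho_\gamma(1-\rho_\gamma)^{-1}\|\hat z\|_{G_\gamma}$. The right side of (26) is thus at most a fixed multiple of $\|d\|^2$.

Let $\tilde z$ be the $z$-part of the $\mu$-mean of $\hat z(\tau)$ over $[0,\tau_1]$. Since $\mu([0,\tau_1])\ge\varepsilon^{-2}/4$, Jensen's inequality gives $\|z-\tilde z\|\le c\varepsilon\|d\|$. ∎

## 5. Examples

The numbers $\rho_\gamma^*$ can often be found by hand. By (23), they determine $t_*$ within a factor $g$. Write
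$$\varphi(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

We use one elementary fact. Let $\Psi=\Psi^\sharp$ be a real matrix Laurent polynomial of degree at most $k$, with $aI\preceq\Psi\preceq bI$ on the unit circle, where $0<a<b$. Then, for real $v\ne0$,

$$v^T\Psi(\rho)v>0\quad\text{whenever }\varphi(b/a)<\rho^k\le1. \tag{27}$$

Indeed, $v^T\Psi v$ is a polynomial of degree at most $k$ in $(\zeta+\zeta^{-1})/2$, and (27) follows from the extremal growth of Chebyshev polynomials. The *extremal function* $\frac{a+b}2-\frac{b-a}4(\zeta^k+\zeta^{-k})$ vanishes when $\zeta^k=\varphi(b/a)$. In particular, for $K=A$ with $I\preceq A\preceq\kappa I$, we recover the CG factor $\rho_*=\varphi(\kappa)$.

Below, $h_\pm=(\zeta\pm\zeta^{-1})/2$.

***A* positive definite.** Consider (4) with the groups $\{A\}$ and $\{B,C\}$. Then
$$\rho_A^*=\varphi(\kappa),\qquad\rho_{B,C}^*=\varphi(\kappa/\beta)^{1/2}.$$

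If only $A$ varies, a null vector satisfies $x^TA(\rho)x+y^TCy=0$ with $x\neq0$, and (27) applies. The bound is attained with $B=0$, $C=1$, and $A$ extremal.

If only $B$ and $C$ vary, we apply (27) to $C+BA^{-1}B^\sharp$. This has degree at most two and lies between $(\beta/\kappa)I$ and $I$. It is extremal for $A=\operatorname{diag}(1,\kappa)$, $B=[h_-\ \ \sqrt\beta\,h_+]$, and $C=0$.

Theorem 2.2 now gives $O(\sqrt\kappa)$ products with $A$ and $O(\sqrt{\kappa/\beta})$ products with $B$, $B^T$, and $C$ per digit. For $C=0$ these orders agree with [22].

***A* indefinite.** Consider (5) with the groups $\{A,B\}$ and $\{C\}$. Then
$$\rho_{A,B}^*=\varphi\Big(\frac1{\alpha\delta}\Big)^{1/2},\qquad\rho_C^*=\varphi\Big(1+\frac{1-\delta}{\alpha\delta}\Big).$$

For the first formula, $A+B^\sharp C^{-1}B$ lies between $\alpha I$ and $\delta^{-1}I$. It is extremal for $A=0$, $B=[h_-\ \ \sqrt\alpha\,h_+]^T$, and $C=\operatorname{diag}(\delta,1)$.

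For the second, put $\Theta=B(A+B^TB)^{-1}B^T$, so that $0\preceq\Theta\preceq\alpha^{-1}I$. Eliminating $x$ shows that $K[1,\rho]$ is singular exactly when $I+(\Theta-I)(I-C(\rho))$ is. By the Fejér–Riesz theorem, stated in Appendix A, $I-C=\Phi\Phi^\sharp$ for a real polynomial $\Phi$ of degree at most one. The last matrix thus has the same determinant as $I+\Phi^\sharp(\Theta-I)\Phi$ at $\rho$. This Laurent polynomial has degree at most one and lies between $\delta I$ and $(\delta+(1-\delta)/\alpha)I$, so (27) applies. The determinant is the extremal function for
$$A=\alpha-1,\qquad B=\frac1{\sqrt2}\begin{bmatrix}1\\-1\end{bmatrix},\qquad C(\zeta)=I-\frac{1-\delta}2\begin{bmatrix}1&\zeta\\ \zeta^{-1}&1\end{bmatrix}.$$

If we add the hypothesis $A\succeq0$, the identity $x^TAx+y^TC(\rho)y=0$ gives $\rho_C^*=\varphi(1/\delta)$ instead. For $\delta\le\frac12$, allowing negative curvature in $A$ therefore multiplies the necessary number of products with $C$ by a factor of order $\alpha^{-1/2}$.

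## 6. Conclusions

Every class of block systems satisfying (A1) and (A2) has a CG reformulation in a semidefinite inner product built from its defining bounds. A semidefinite program finds this reformulation, and its convergence factor can be brought arbitrarily close to the best that any deterministic algorithm can guarantee. The same representation gives a method whose cost is asymptotically optimal, up to a structural constant, for every group of blocks at once.

The optimality is exact for rounds, but holds only up to a constant for products. A Bramble–Pasciak step, for example, takes two rounds but very few products, and we have not tried to minimize $n_*$. The constants in the error bounds depend on the class and may grow as $\rho$ approaches $\rho_*$. We have not treated rounding errors or randomized algorithms, and we report no computations. Hypotheses that involve $BA^{-1}B^T$ are not of the form (3), and neither are simultaneous lower bounds involving $BB^T$ and $B^TB$ for the same block.

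## Appendix A. Proof of Lemma 3.1

*Compactness.* Let $\Gamma\in\mathcal C$, $|\zeta|=1$, and $v\in\mathbb C^{m_q}$. The numbers $v^*\Gamma_{A_i}(\zeta)v$ and $v^*\Gamma_{S_j}(\zeta)v$ satisfy the inequalities that define $\Delta_q$, with the constant terms multiplied by $v^*\Gamma_{I_q}v$. By (A1), $\Delta_q$ is bounded and its recession cone is $\{0\}$. Hence there is a constant $c_\Delta$ such that
$$\pm\Gamma_{A_i}(\zeta)\preceq c_\Delta\Gamma_{I_q},\qquad0\preceq\Gamma_{S_j}(\zeta)\preceq c_\Delta\Gamma_{I_q}.$$
For $B_j:\mathcal X_p\to\mathcal X_q$, (9) then gives
$$|v^*\Gamma_{B_j}(\zeta)u|^2\le c_\Delta(v^*\Gamma_{I_q}v)(u^*\Gamma_{I_p}u).$$
The coefficients of a Laurent polynomial are bounded by its maximum on the unit circle. Thus the closed set $\mathcal B$ is bounded, and $\Gamma_I=0$ forces $\Gamma=0$.

*From a curve to a formal curve.* Suppose that $K[\boldsymbol\rho]z=0$ for some curve and some real $z\ne0$. Put $S_j=B_jB_j^\sharp$, and extend $z$ by (10) to $\hat z$, scaled so that $\|\hat z\|=1$. Let $\mathcal V_p$ be the matrix whose columns are the components of $\hat z$ in $\mathcal X_p$, and define

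$$\Gamma_Y(\zeta)=\mathcal V_q^TY(\zeta)\mathcal V_p\quad\text{for }Y:\mathcal X_p\to\mathcal X_q. \tag{28}$$

Then $\Gamma\in\mathcal B$, and $\langle D\widehat K,\Gamma\rangle=\hat z^TD\widehat K[\boldsymbol\rho]\hat z=0$ for all $D$.

*From a formal curve to lifted data.* Conversely, let $\Gamma\in\mathcal B$ satisfy $\langle D\widehat K,\Gamma\rangle=0$ for all $D$. Write $\Gamma_{I_p}=\mathcal V_p^T\mathcal V_p$ with $\mathcal V_p$ of full row rank, and let $\mathcal X_p$ be its column space. By the bounds above, $\Gamma_Y$ vanishes on $\ker\mathcal V_p$ and $\Gamma_Y^T$ vanishes on $\ker\mathcal V_q$. Hence (28) determines Laurent polynomials $Y(\zeta)$, and these satisfy the lifted hypotheses on the unit circle.

The columns of the $\mathcal V_p$ form a block vector $\hat z\ne0$ with $\hat z^TD\widehat K[\boldsymbol\rho]\hat z=0$ for all $D$. Thus each component of $\widehat K[\boldsymbol\rho]\hat z$ is orthogonal to all components of $\hat z$ in the same space. These span that space, so $\widehat K[\boldsymbol\rho]\hat z=0$. By (10), $z\ne0$.

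It remains to make $S_j$ equal to $B_jB_j^\sharp$. Put $\Xi=S_j-B_jB_j^\sharp$ and $\rho=\rho_{B_j}$. By (9), $\Xi\succeq0$ on the unit circle. By (10), $\Xi(\rho)y=0$ for each component $y$ of $z$ in the space that $B_j$ enters.

*A factorization.* We claim that $\Xi=\Phi\Phi^\sharp$ for a real matrix polynomial $\Phi$ of degree at most two such that

$$\Xi(\rho)y=0\quad\Longrightarrow\quad\Phi^\sharp(\rho)y=0. \tag{29}$$

The matrix Fejér–Riesz theorem [20] states that a Laurent polynomial of degree at most $k$ that is positive semidefinite on the unit circle equals $\Phi(\zeta)\Phi(\zeta)^*$ there, for a matrix polynomial $\Phi$ of degree at most $k$. If the Laurent polynomial has real coefficients, we obtain a real factor by placing the real and imaginary parts of the coefficients of $\Phi$ side by side.

For $\rho=1$, (29) is immediate. Let $\rho<1$. The real factors of degree at most two with a fixed number of columns form a compact set. Choose one that maximizes the Frobenius norm of $\Phi(\rho)$.

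Suppose that $\Phi(\rho)v=0$ for a real unit vector $v$, but $\Phi v\not\equiv0$. After an orthogonal transformation of the columns, $\Phi v$ is the first column. It equals $(\zeta-\rho)^ip(\zeta)$ with $i\ge1$ and $p(\rho)\ne0$. Replacing it by $(1-\rho\zeta)^ip(\zeta)$ preserves $\Phi\Phi^\sharp$ and increases the norm of $\Phi(\rho)$, a contradiction. Therefore $\Phi(\rho)v=0$ implies $\Phi v\equiv0$.

Now let $\Xi(\rho)y=0$ and $v=\Phi^\sharp(\rho)y$. Then $\Phi(\rho)v=0$, and so $\|v\|^2=y^T\Phi(1/\rho)v=0$. This proves (29).

*Adding columns.* Let $B_j$ leave $\mathcal X_p$. Enlarge $\mathcal X_p$ by as many dimensions as $\Phi$ has columns, and choose a point $(a,s)\in\Delta_p$. Extend the data as follows.

- Each $A_i$ acting on $\mathcal X_p$ becomes $A_i\oplus a_iI$.
- Each $B_i$ entering $\mathcal X_p$ receives zero rows, and $S_i$ becomes $S_i\oplus s_iI$.
- The block $B_j$ becomes $[B_j\ \ \zeta^{-1}\Phi]$, which still involves only the powers $\zeta^{-1},1,\zeta$.
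- Every other block leaving $\mathcal X_p$ receives zero columns.
- The components of $\hat z$ in $\mathcal X_p$ are extended by zeros.

The lifted hypotheses still hold, and now $S_j=B_jB_j^\sharp$. By (29), the equation $\widehat K[\boldsymbol\rho]\hat z=0$ is preserved.

Apart from $j$, this step changes $S_i-B_iB_i^\sharp$ only for blocks that enter $\mathcal X_p$. We therefore treat the coupling blocks in decreasing order of the index of the space they enter. Since each block maps to a space of higher index, no equality already obtained is lost. After $n_B$ steps we have a curve with $K[\boldsymbol\rho]z=0$ and $z\neq0$. Hence $\boldsymbol\rho$ is singular. ∎
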